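# The Price of Mixing with the Training Set: Sharp Rademacher Bounds for Data Interpolating Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) classifies an input by averaging a network over mixtures of that input with the $n$ training samples. Its published analysis bounds the generalization gap by twice the Rademacher complexity of the loss class, plus a confidence term. However, that inequality concerns a class fixed in advance, and the DIP class depends on the training set. We show that the inequality fails for DIP, even for ReLU networks with the logistic loss, and we determine how strong a replacement can be. Let $R$ be the expected Rademacher complexity of the loss class. For outputs of diameter one and a $\rho$-Lipschitz loss, the expected gap is at most $\sqrt{8\rho R}+\rho/n$, and both the square root and the constant are optimal. If the predictor averages $S$ mixtures and the loss lies in $[0,1]$, the worst-case expected gap has order $SR\min\{S,\log(e/(SR))\}$, provided $R\le 1/S$ and $n\ge \max\{2,R^{-2}\}$. For bounded scalar outputs and a $\rho$-Lipschitz loss, a bound linear in the complexity of the predictors survives in expectation, with optimal factor $8\rho$ in place of $2\rho$. The lower bounds use constructed classes whose input dimension grows with $n$.

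## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of samples. Shimada et al. (2019) proposed DIP, which moves the mixing into the classifier, so that test inputs are also mixed with training samples. Their analysis has two steps. Their Proposition 2 is the textbook bound of the gap by twice the Rademacher complexity of the loss class. Their Theorem 1 estimates this complexity through the contraction lemma and a norm-based assumption.

The natural way to improve such a guarantee is to estimate the complexity of the loss class more accurately. However, the first step requires a fixed class, whereas a DIP classifier contains the training set. Each training sample has weight only $1/n$ in the prediction, so one might expect this dependence to be harmless. In fact, we construct a ReLU class for which the training loss and the Rademacher complexity are arbitrarily small, while an empirical risk minimizer misclassifies almost every test point.

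It is known that data-dependent classes need separate treatment. Foster et al. (2019) introduced $\beta$-stable hypothesis sets, whose losses change by at most $\beta$ when one sample is replaced. Their bound uses a modified complexity, which involves the classes built from exponentially many resampled training sets. Dupuis et al. (2024) keep the ordinary complexity and add an information term. The closest result is due to Tuci et al. (2025), who bound the expected gap by $2J\beta$ plus twice the complexity on $J$ fresh points. Optimizing $J$ gives order $\sqrt{\beta nR}$ in the main regime, with $R$ measured on fresh data. The square-root order of our first upper bound, and the idea of resampling only part of the data, are therefore already present in their work.

We show that DIP attains the square root, and we find the exact constant. We then prove three smaller bounds that cannot follow from stability alone, each with a matching example. They concern smooth losses, the $S$-sample objective used to train DIP, and the complexity of the predictors. For the $S$-sample objective, stability gives order $\sqrt{SR}$, whereas the true order is $SR$ up to a logarithm, which we also determine. This objective is a V-statistic of order $S+1$. The standard symmetrization inequalities for U-processes, which have different right-hand sides, carry constants exponential or worse in the order (de la Peña and Giné, 1999; Song et al., 2019).

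The main tool is a polynomial $D(t)$ that describes the gap after a fraction $t$ of the training set is resampled. The Rademacher complexity controls $D$ inside $[0,1]$, and the expected gap is essentially $D(0)$. Generalization thus becomes an extrapolation problem, and a single small DIP class realizes its extremal cases.

## 2 Main Results

### 2.1 Data Interpolating Prediction

Let $Z=(z_1,\dots,z_n)$, $n\ge2$, be i.i.d. copies of $z=(x,y)$, where $x\in\mathbb R^d$. Let $\mathcal H$ be a fixed class of functions $h:\mathbb R^d\to\mathbb R^K$. We take $\mathcal H$ finite to avoid measurability questions; no bound depends on its size. Put $\psi(x,x',\lambda)=\lambda x+(1-\lambda)x'$ and
$$
k_h(x,x')=\mathbb E_\lambda\, h(\psi(x,x',\lambda)),\qquad f_{h,Z}(x)=\frac1n\sum_{j=1}^n k_h(x,x_j).
$$
The DIP class is $\mathcal F_Z=\{f_{h,Z}:h\in\mathcal H\}$. Our upper bounds hold for every law of $\lambda$ on $[0,1]$. Our examples use the law $\mathrm{Beta}(\alpha+1,\alpha)$ of Shimada et al., and they exist for every $\alpha>0$.

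For a loss $\ell$ and a positive integer $S$, define
$$
g^\infty_{h,Z}(z)=\ell(f_{h,Z}(x),y),\qquad
g^S_{h,Z}(z)=\mathbb E\,\ell\Big(\frac1S\sum_{j=1}^S h(\psi(x,x_{J_j},\lambda_j)),\,y\Big).
$$
The expectation is over independent uniform indices $J_j\in\{1,\dots,n\}$ and independent weights $\lambda_j$. The training average of $g^S_{h,Z}$ is the objective $\widehat L_{\mathrm{upper},S}$ of Shimada et al. Its test average is the risk of predicting with $S$ mixtures. The case $S=1$ is the label-preserving form of the Mixup loss.

For finite or infinite $S$, the gap and the complexity are
$$
\Delta_S=\max_h\Big\{\mathbb E_z\,g^S_{h,Z}(z)-\frac1n\sum_i g^S_{h,Z}(z_i)\Big\},\qquad
\widehat R_S=\mathbb E_\epsilon\max_h\frac1n\sum_i\epsilon_i\,g^S_{h,Z}(z_i),
$$
where the $\epsilon_i$ are independent uniform signs. We write $R_S=\mathbb E\widehat R_S$.

### 2.2 Failure of the Standard Bound

For a loss in $[0,B]$, applying the textbook bound to $\mathcal F_Z$ would give, with probability at least $1-\delta$,
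$$
\Delta_\infty\le 2\widehat R_\infty+3B\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}
$$

**Theorem 1.** *Let $M>0$, $\ell(u,y)=\log(1+e^{-yu})$ and $B=\log(1+e)$. For every $n\ge2$, there are a distribution with balanced deterministic labels $\pm1$ and a class of bias-free ReLU networks with one hidden layer of width 12, such that the following hold for every training sample.*

1. *Every classifier in $\mathcal F_Z$ has loss in $[0,B]$ on the support of the distribution.*
2. *Every classifier in $\mathcal F_Z$ has training loss at most $4/M$, and $\widehat R_\infty\le4/M$.*
3. *Some minimizer of the training loss has test error at least $1-1/n$ and risk at least $(1-1/n)B$.*

Hence, for $M\ge10$, fixed $\delta$ and large $n$, inequality (1) fails with probability one.

### 2.3 Optimal Bounds for Exact Averaging

We use the following normalization.

**Assumption (A).** *For all $h\in\mathcal H$ and all $x,x'$ in the support, $k_h(x,x')$ lies in a convex set $\mathcal C\subset\mathbb R^K$ of diameter at most one. Each $\ell(\cdot,y)$ is $\rho$-Lipschitz on $\mathcal C$, where $\rho>0$.*

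**Theorem 2.** *Suppose that (A) holds.*

*(a) We have $\mathbb E\Delta_\infty\le\sqrt{8\rho R_\infty}+\rho/n$. If $0\le\ell\le B$ on $\mathcal C$, then with probability at least $1-\delta$,*
$$
\Delta_\infty\le\sqrt{8\rho\widehat R_\infty}+\frac{2\rho}n+(3B+4\rho)\sqrt{\frac{\log(n/\delta)}{2n}}. \tag{2}
$$

*(b) Let $s\ge2$ be an integer. If each $\ell(\cdot,y)$ is also $C^s$, and its $s$-th derivative has operator norm at most $\rho$ on $\mathcal C$, then*
$$
\mathbb E\Delta_\infty\le C_s\,\rho^{1/(s+1)}R_\infty^{s/(s+1)}+\rho/n .
$$

*(c) For every $n\ge2$ and $0<r\le1/8$, there is a ReLU example satisfying (A) with $\rho=B=1$ such that, for every sample,*
$$
\widehat R_\infty\le r+\sqrt{r/n},\qquad \Delta_\infty\ge(1-1/n)\sqrt{8r}.
$$
*There is also a ReLU example with a convex loss, satisfying the assumptions of (b) with $\rho=1$, such that $\widehat R_\infty\le r$ and $\Delta_\infty\ge c_s\,r^{s/(s+1)}$ for every sample.*

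*The positive constants $c_s$ and $C_s$ depend only on $s$.*

Letting $n\to\infty$ in (c) shows that the constant $\sqrt8$ and all the exponents are optimal.

### 2.4 Optimal Bound for the $S$-Sample Objective

For finite $S$, no continuity of the loss and no bound on the outputs are needed. Define
$$
\Gamma_S(r)=Sr\,\min\Big\{S,\ \log\frac e{Sr}\Big\}\qquad(0<r\le1/S),
$$
with $\Gamma_S(0)=0$ and $\Gamma_S(r)=1$ for $r>1/S$. This function is nondecreasing.

**Theorem 3.** *Let $S$ be finite and let the loss take values in $[0,1]$.*

*(a) For every distribution and every class,*
$$
\mathbb E\Delta_S\le133\,\Gamma_S(R_S)+S/n .
$$

*(b) For every $0<r\le1/S$ and $n\ge\max\{2,r^{-2}\}$, there are a distribution, a loss and a class of networks with two threshold units such that, for every sample,*
$$
\widehat R_S\le r,\qquad \Delta_S\ge\Gamma_S(r)/1280 .
$$

*(c) For $S=1$ we have $\mathbb E\Delta_1\le8R_1+1/n$. The factor 8 cannot be lowered, even if $1/n$ is replaced by any sequence tending to zero.*

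In the range of (b), we have $S/n\le Sr\le\Gamma_S(r)$. The largest expected gap among instances with $R_S\le r$ is therefore $\Gamma_S(r)$, up to absolute constants. Thus the classical factor 2 becomes a factor of order $S$ when $r$ is near $1/S$. It grows logarithmically as $r$ decreases, and it saturates at order $S^2$.

### 2.5 Generalization Bound via the Complexity of the Predictors

For scalar outputs, let $\widehat{\mathfrak R}_n(\mathcal F_Z)=\mathbb E_\epsilon\max_h\frac1n\sum_i\epsilon_if_{h,Z}(x_i)$. Combining Theorem 2(a) with contraction would give only the square root of this quantity. A different argument gives a linear bound.

**Theorem 4.** *Suppose that (A) holds with $K=1$. Then*
$$
\mathbb E\Delta_\infty\le8\rho\,\mathbb E\widehat{\mathfrak R}_n(\mathcal F_Z)+\frac{2\rho}{\sqrt n}.
$$
*The factor 8 cannot be lowered, even if the last term is replaced by any sequence tending to zero.*

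The proof of Theorem 1 of Shimada et al. bounds $\widehat{\mathfrak R}_n(\mathcal F_Z)$ for a fixed sample, and our examples do not contradict it. Under (A), Theorem 4 therefore recovers their norm-based guarantee in expectation, with the leading term multiplied by four.

The upper bounds are proved in Appendix A. The examples are described next and verified in Appendix B.

## 3 Examples on One-Hot Data

In all examples $d=2n^2$, and the input is uniform on the standard basis $e_1,\dots,e_d$. The base functions are indexed by colorings $w\in\{\pm1\}^d$. The simplest choice is
$$
h_w(x)=\mathbf 1[\langle w,x\rangle\ge1]+\mathbf 1[\langle w,x\rangle\le-1]. \tag{3}
$$
For $0<\lambda<1$, we have $h_w(\psi(e_a,e_b,\lambda))=\mathbf 1[w_a=w_b]$. The DIP output at $e_a$ is therefore the fraction of training points with color $w_a$. For $S=\infty$, six ReLU units give the same output (Appendix B.1).

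For this *two-color class* we use a constant label and write the loss as $\ell(u)$. Let $\phi(t)=\mathbb E\,\ell(\mathrm{Bin}(S,t)/S)$ for finite $S$, and let $\phi=\ell$ for $S=\infty$. Put
$$
q(t)=\phi(t)-\phi(1-t),\qquad \operatorname{osc}\phi=\max_{[1/2,1]}\phi-\min_{[1/2,1]}\phi .
$$

**Proposition 1.** *If $\ell$ is continuous and $q(0)\ge0$, the two-color class satisfies, for every sample,*
$$
\Delta_S\ge(1-1/n)\,q(0),\qquad \widehat R_S\le\max_{0\le t\le1/2}t|q(t)|+\frac{\operatorname{osc}\phi}{2\sqrt n}.
$$

**Table 1.** Values given by Proposition 1, for $0<\gamma\le1/2$.

| Row | $S$ | Loss on $[0,1]$ | Upper bound on $\widehat R_S$ | $q(0)$ |
|---|---|---|---|---|
| 1 | $\infty$ | $\gamma+(\gamma-u)_+-(u-1+\gamma)_+$ | $\gamma^2/2+\gamma/(2\sqrt n)$ | $2\gamma$ |
| 2 | $\infty$ | $(\gamma-u)_+$ | $\gamma^2/4$ | $\gamma$ |
| 3 | $\infty$ | $(\gamma-u)_+^{s+1}/(\gamma\,(s+1)!)$ | $\gamma^{s+1}/(s+1)!$ | $\gamma^s/(s+1)!$ |
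| 4 | $1$ or $\infty$ | $1-u$ | $1/8+1/(4\sqrt n)$ | $1$ |
| 5 | finite | $(1-Su)_+$ | $1/(eS)+1/(2\sqrt n)$ | $1$ |

**Remarks:** Row 2 with $\gamma=n^{-1/4}$ and $n\ge16$ gives a 1-Lipschitz hinge loss with complexity $O(n^{-1/2})$ and gap $\Omega(n^{-1/4})$. The loss class in Row 2 is $1/n$-stable for every $\gamma$, so stability alone cannot yield Theorems 2(b), 3(a) or 4. Row 5 shows that a factor of order $S$ is necessary even for convex losses. Our examples for the exact constant $\sqrt8$ and for the full function $\Gamma_S$ use losses that need not be convex.

## 4 Conclusion

Because a DIP classifier contains its training set, the Rademacher complexity of its loss class does not control generalization in the usual way. We gave a counterexample and found the optimal worst-case replacements: with the exact constant for Lipschitz losses, with the exact exponent for smooth losses, and up to absolute constants for bounded $S$-sample losses. For bounded scalar outputs, the complexity of the predictors still gives a linear bound, whose optimal factor is four times the classical one. The examples have discrete weights and dimension $2n^2$. We make no claim that gradient training on natural data reaches them.

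## References

- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- P. Borwein and T. Erdélyi. Markov–Bernstein type inequalities under Littlewood-type coefficient constraints. *Indagationes Mathematicae*, 2000.
- V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
- B. Dupuis, P. Viallard, G. Deligiannidis and U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *JMLR*, 2024.
- D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.
- F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- T. Shimada, S. Yamaguchi, K. Hayashi and S. Kobayashi. Data interpolating prediction: Alternative interpretation of Mixup. arXiv:1906.08412, 2019.
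- Y. Song, X. Chen and K. Kato. Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. arXiv:1901.01163, 2019.
- M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal and U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775, 2025.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- H. Zhang, M. Cissé, Y. Dauphin and D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A Proofs of the Upper Bounds

### A.1 The Resampling Polynomial

Fix $S$, finite or infinite, and write $g=g^S$. Let $h^*=h^*(Z)$ attain the maximum in $\Delta_S$, and let $Z'$ be an independent copy of $Z$. For $\sigma\in\{0,1\}^n$, let $Z^\sigma$ have entries $z_i^\sigma=z_i'$ if $\sigma_i=1$ and $z_i^\sigma=z_i$ otherwise.

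For $b\in\{0,1\}$, define
$$
A_b(t)=\frac1n\sum_{i=1}^n\mathbb E\,g_{h^*,Z^\sigma}(z_i^\sigma),
$$
where in the $i$-th term $\sigma_i=b$, and the other bits are i.i.d. Bernoulli$(t)$, independent of $(Z,Z')$. Note that $h^*$ is always chosen from the original sample $Z$. Put $D=A_1-A_0$, which is a polynomial in $t$.

**Lemma 1.** *Suppose that replacing one entry of $Z$ changes $g_{h,Z}(z)$ by at most $\beta$, for every fixed $h$ and $z$. Then*
$$
|\mathbb E\Delta_S-D(0)|\le\beta,\qquad \min\{t,1-t\}\,|D(t)|\le R_S\quad(0\le t\le1).
$$

*Proof.* The value $A_0(0)$ is the expected training loss of $h^*$. The $i$-th term of $A_1(0)$ is within $\beta$ of $\mathbb E\,g_{h^*,Z}(z_i')$, which is the expected test loss. This proves the first claim.

Now let $0<t<1$, and let all the bits be i.i.d. Bernoulli$(t)$. Conditioning the $i$-th term on $\sigma_i$ gives
$$
t(1-t)D(t)=\mathbb E\,\frac1n\sum_i(\sigma_i-t)\,g_{h^*,Z^\sigma}(z_i^\sigma).
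$$
For every fixed $\sigma$, the sample $Z^\sigma$ has the law of $Z$. Hence $Z^\sigma$ is independent of $\sigma$. Replacing $h^*$ by a maximum over $h$, we obtain
$$
\pm t(1-t)D(t)\le\mathbb E V_t^\pm(Z),\qquad V_t^\pm(Z):=\mathbb E_\sigma\max_h\frac1n\sum_i\pm(\sigma_i-t)\,g_{h,Z}(z_i). \tag{4}
$$
Let $\tau=\max\{t,1-t\}$. Each variable $\pm(\sigma_i-t)/\tau$ is centered and lies in $[-1,1]$. Given $\sigma$, draw independent signs $\epsilon_i$ with these conditional means. Unconditionally, they are independent and uniform. Jensen's inequality gives
$$
V_t^\pm(Z)\le\tau\widehat R_S. \tag{5}
$$
Since $t(1-t)/\tau=\min\{t,1-t\}$, the second claim follows. ∎

### A.2 Proof of Theorem 2(a) and (b)

Under (A), Lemma 1 applies with $\beta=\rho/n$. For a function $G$ of i.i.d. Bernoulli$(t)$ bits, differentiating its multilinear extension gives
$$
\frac{d^s}{dt^s}\,\mathbb E G=\sum_{j_1,\dots,j_s\text{ distinct}}\mathbb E\,\partial_{j_1}\cdots\partial_{j_s}G, \tag{6}
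$$
where $\partial_jG=G|_{\sigma_j=1}-G|_{\sigma_j=0}$.

Condition on $Z,Z'$ in the $i$-th term of $A_b$. The evaluation point $z_i^\sigma$ is then fixed, and the loss has the form
$$
G=\ell\Big(a+\sum_{j\ne i}\sigma_jv_j,\ y\Big),\qquad \|v_j\|\le1/n.
$$
By convexity, the argument stays in $\mathcal C$ when the $\sigma_j$ range over $[0,1]$. Thus $|\partial_jG|\le\rho/n$, and (6) gives $|D'|\le2\rho$. In case (b), a mixed difference of order $s$ is an integral of $\nabla^s\ell\,[v_{j_1},\dots,v_{j_s}]$ over a unit cube. Its absolute value is at most $\rho/n^s$, so $|D^{(s)}|\le2\rho$.

For each $i$, the values $g_{h,Z}(z_i)$, $h\in\mathcal H$, lie in an interval of length $\rho$. Subtracting the midpoints shows that $0\le\widehat R_\infty\le\rho/2$.

**The expectation bound in (a).** For $0<t\le1/2$, Lemma 1 gives
$$
\mathbb E\Delta_\infty\le D(t)+2\rho t+\frac\rho n\le\frac{R_\infty}t+2\rho t+\frac\rho n. \tag{7}
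$$
Take $t=\sqrt{R_\infty/(2\rho)}\le1/2$, or let $t\to0$ if $R_\infty=0$.

**The bound (2).** Let $W_t=V_t^+/(t(1-t))$. By (4) and the first inequality of (7),
$$
\mathbb E[\Delta_\infty-W_t]\le2\rho t+\rho/n.
$$
Replacing $z_j$ changes the $j$-th training loss by at most $B$. It changes every other training loss, and the test loss, by at most $\rho/n$. So $\Delta_\infty$ changes by at most $(B+2\rho)/n$. Since $\mathbb E|\sigma_i-t|=2t(1-t)$, the quantity $W_t$ changes by at most $2(B+\rho)/n$.

Apply McDiarmid's inequality to $\Delta_\infty-W_t$, with a union bound over $t\in\{j/(2n):1\le j\le n\}$. By (5), $W_t\le\widehat R_\infty/t$. Hence, with probability at least $1-\delta$, every grid point satisfies
$$
\Delta_\infty\le\frac{\widehat R_\infty}t+2\rho t+\frac\rho n+(3B+4\rho)\sqrt{\frac{\log(n/\delta)}{2n}}.
$$
Choose the smallest grid point with $t\ge(\widehat R_\infty/(2\rho))^{1/2}$. The rounding costs at most $\rho/n$, which proves (2).

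**Part (b).** We use the finite-difference argument behind the Landau–Kolmogorov inequalities. For $0<t\le1/(2s)$,
$$
\Big|\sum_{j=0}^s(-1)^j\binom sjD(jt)\Big|\le2\rho t^s.
$$
Lemma 1 gives $|D(jt)|\le R_\infty/t$ for $1\le j\le s$. Therefore $|D(0)|\le2^sR_\infty/t+2\rho t^s$. Take $t=(R_\infty/\rho)^{1/(s+1)}/(2s)$, or let $t\to0$ if $R_\infty=0$. This proves (b) with $C_s=s2^{s+1}+2$. ∎

### A.3 Proof of the Upper Bounds in Theorem 3

Write $R=R_S$. A given index occurs among $J_1,\dots,J_S$ with probability at most $S/n$, so Lemma 1 applies with $\beta=S/n$. It remains to bound $D(0)$.

In the $i$-th term of $D$, condition on $Z,Z'$ and on all the $J_j$ and $\lambda_j$, using the same values for $b=0$ and $b=1$. The difference of the two losses lies in $[-1,1]$ and depends on $m\le S$ of the remaining bits. Its expectation has the form
$$
\sum_{\nu\in\{0,1\}^m}c_\nu\,t^{|\nu|}(1-t)^{m-|\nu|},\qquad |c_\nu|\le1.
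$$
Since $|\zeta|+|1-\zeta|\ge1$, averaging gives
$$
\deg D\le S,\qquad |D(\zeta)|\le(|\zeta|+|1-\zeta|)^S\quad(\zeta\in\mathbb C). \tag{8}
$$

**The case $S=1$.** Here $D$ is affine, so Lemma 1 gives
$$
D(0)=\tfrac32D(\tfrac14)-\tfrac12D(\tfrac34)\le6R+2R=8R.
$$
This proves the inequality in (c).

For (a), we may assume $0<R\le1/S$. Indeed, $R=0$ forces $D=0$, and $\Delta_S\le1$ always holds.

**The quadratic bound.** Markov's inequality states that $|P'(0)|\le2N^2\max_{[0,1]}|P|$ for a polynomial $P$ of degree at most $N$ (Borwein and Erdélyi, 1995). Apply it to $P(t)=t(1-t)D(t)$, which satisfies $|P|\le R$ on $[0,1]$. This gives
$$
|D(0)|\le2(S+2)^2R\le18S^2R. \tag{9}
$$

**The logarithmic bound.** We use the growth bound in (8), in the spirit of the Markov inequalities for polynomials with constrained coefficients (Borwein and Erdélyi, 2000). Define the entire function
$$
F(\omega)=e^{-S\omega^2}\sin^2(\omega)\,D\big(\sin^2(\omega/2)\big).
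$$
For $\zeta=\sin^2(\omega/2)$ we have $\sin^2\omega=4\zeta(1-\zeta)$. Thus $|F|\le4R$ on the real axis.

For $\omega=a+ib$, we have $|\zeta|+|1-\zeta|=\cosh b$ and $|\sin\omega|^2\le a^2+\sinh^2b$. By (8),
$$
|F(\omega)|\le e^{Sb^2}e^{-Sa^2}(a^2+\sinh^2b)\cosh^Sb
\le\frac{e^{Sb^2}}S(1+S\sinh^2b)\cosh^Sb\le\frac{e^{5Sb^2/2}}S.
$$
The last step uses $1+S\sinh^2b\le\cosh^{2S}b$ and $\cosh b\le e^{b^2/2}$. In particular, $F$ is bounded on every horizontal strip of finite width.

Let $\Lambda=\log(e/(SR))\ge1$ and $b_0=\sqrt{\Lambda/S}$. Since $1/S=Re^{\Lambda-1}$, we have $|F|\le4Re^{7\Lambda/2}$ on the lines $b=\pm b_0$. Hadamard's three-lines theorem, applied above and below the real axis, gives
$$
|F(a+ib)|\le4R\exp\Big(\frac{7\Lambda|b|}{2b_0}\Big)\qquad(|b|\le b_0).
$$
Thus $|F|\le4e^{7/2}R$ on the circle $|\omega|=b_0/\Lambda=(S\Lambda)^{-1/2}$. The function $F(\omega)/\omega^2$ is entire and equals $D(0)$ at the origin. The maximum principle yields
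$$
|D(0)|\le4e^{7/2}S\Lambda R\le133\,S\Lambda R.
$$
Together with (9), this proves (a). ∎

### A.4 Proof of the Upper Bound in Theorem 4

We apply the extrapolation from $t=1/4$ and $t=3/4$ to the predictor itself. Extend each $\ell(\cdot,y)$ from $\mathcal C$ to a $\rho$-Lipschitz function on $\mathbb R$. Let $u_1,\dots,u_n$ be i.i.d. uniform on $[0,1]$ and independent of $(Z,Z')$. Put
$$
\sigma_i=\mathbf 1[u_i<\tfrac14],\qquad\sigma_i'=\mathbf 1[u_i<\tfrac34],\qquad\xi_i=\sigma_i+\sigma_i'-1,\qquad I=\{i:\xi_i\ne0\}.
$$
With probability $1/4$, we have $\xi_i=1$ and $z_i^\sigma=z_i^{\sigma'}=z_i'$. With probability $1/4$, we have $\xi_i=-1$ and $z_i^\sigma=z_i^{\sigma'}=z_i$. Consequently,
$$
\mathbb E\Delta_\infty=\frac4n\,\mathbb E\sum_{i\in I}\xi_i\,\ell\big(f_{h^*,Z}(x_i^\sigma),y_i^\sigma\big). \tag{10}
$$

Define $\tilde f_h=\frac32f_{h,Z^\sigma}-\frac12f_{h,Z^{\sigma'}}$. Then
$$
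\tilde f_h(x)-f_{h,Z}(x)=\frac1n\sum_j\eta_j\big(k_h(x,x_j')-k_h(x,x_j)\big),\qquad\eta_j=\tfrac32\sigma_j-\tfrac12\sigma_j'.
$$
The $\eta_j$ are independent and centered, with $|\eta_j|\le1$. Conditioning on $Z,Z',u_i$ fixes $h^*$, $x_i^\sigma$ and $\xi_i$. For $h=h^*$ and $x=x_i^\sigma$, the sum then has one fixed term and $n-1$ independent centered terms. So the displayed difference has conditional second moment at most $1/n$. Since $\mathbb E|\xi_i|=1/2$, replacing $f_{h^*,Z}$ by $\tilde f_{h^*}$ in (10) costs at most $2\rho/\sqrt n$.

Given $I$, the law of $(Z^\sigma,Z^{\sigma'})$ does not depend on the signs $(\xi_i)_{i\in I}$. These signs are therefore independent and uniform given $(I,Z^\sigma,Z^{\sigma'})$. This conditioning fixes every function $\tilde f_h$.

The contraction lemma states that $\mathbb E\max_h\sum_i\epsilon_i\Phi_i(a_{h,i})\le\rho\,\mathbb E\max_h\sum_i\epsilon_ia_{h,i}$ for fixed reals $a_{h,i}$ and $\rho$-Lipschitz functions $\Phi_i$ (Mohri et al., 2018). Replacing $h^*$ by a maximum and applying the lemma conditionally gives
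$$
\mathbb E\Delta_\infty\le\frac{4\rho}n\,\mathbb E\max_h\sum_{i\in I}\xi_i\tilde f_h(x_i^\sigma)+\frac{2\rho}{\sqrt n}.
$$
Because $x_i^\sigma=x_i^{\sigma'}$ for $i\in I$, the expected maximum is at most
$$
\frac32\,\mathbb E\max_h\sum_{i\in I}\xi_if_{h,Z^\sigma}(x_i^\sigma)+\frac12\,\mathbb E\max_h\sum_{i\in I}(-\xi_i)f_{h,Z^{\sigma'}}(x_i^{\sigma'}).
$$
By Jensen's inequality, adding the terms $i\notin I$ with fresh uniform signs can only increase each expectation. Both $Z^\sigma$ and $Z^{\sigma'}$ have the law of $Z$. The last display is therefore at most $2n\,\mathbb E\widehat{\mathfrak R}_n(\mathcal F_Z)$, which proves the bound. ∎

## B Details of the Examples

### B.1 ReLU Networks and Proof of Theorem 1

**Lemma 2.** *Let $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$. For any reals $a,b,c$, there is a linear combination $\chi$ of $u_+$, $(u-\frac13)_+$ and $(u-\frac23)_+$ such that*
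$$
\chi(0)=0,\qquad\chi(1)=a,\qquad\mathbb E\chi(\lambda)=b,\qquad\mathbb E\chi(1-\lambda)=c.
$$

*Proof.* Let $T$ be the hat function supported on $[\frac13,1]$ with peak $T(\frac23)=1$. On $[0,1]$, put $\chi(u)=au+c_1T(u)+c_2T(1-u)$. This function has the required form and endpoint values.

The other two conditions form a linear system in $(c_1,c_2)$ with determinant $m_1^2-m_2^2$, where $m_1=\mathbb ET(\lambda)$ and $m_2=\mathbb ET(1-\lambda)\ge0$. The density $p$ of $\lambda$ satisfies $p(u)/p(1-u)=u/(1-u)$. Hence
$$
m_1-m_2=\int_{1/2}^1\big(T(u)-T(1-u)\big)\big(p(u)-p(1-u)\big)\,du>0,
$$
and the system is solvable. ∎

For $A\subset\{1,\dots,d\}$, let $u_A(x)$ be the sum of the coordinates of $x$ in $A$. The coordinates of every mixed input sum to one, so the thresholds $\frac13$ and $\frac23$ can be absorbed into the weights. Thus $\chi(u_A(x))$ is computed on mixed inputs by three bias-free ReLU units.

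For the two-color class, take $(a,b,c)=(1,0,0)$ and $h_w=\chi(u_{A_+})+\chi(u_{A_-})$, where $A_\pm=\{j:w_j=\pm1\}$. Then $k_{h_w}(e_i,e_j)=\mathbf 1[w_i=w_j]$, as for (3), so we may take $\mathcal C=[0,1]$ in (A).

*Proof of Theorem 1.* Give label $+1$ to half of the basis vectors and label $-1$ to the rest. A coloring $w$ splits the coordinates into four groups $A_{y,v}$, according to label $y$ and color $v$. Take $(a,b,c)=(M-1,-1,0)$ in Lemma 2, and let
$$
h_w=\sum_{y,v\in\{\pm1\}}y\,\chi(u_{A_{y,v}}).
$$
This network has 12 hidden units.

Let $e_i$ and $e_j$ have labels $y$ and $y'$. If they belong to the same group, then $k_{h_w}(e_i,e_j)=y(M-1)$. Otherwise, $k_{h_w}(e_i,e_j)=y\,\mathbb E\chi(\lambda)+y'\,\mathbb E\chi(1-\lambda)=-y$. It follows that
$$
y\,f_{h_w,Z}(e_i)=M\theta-1,
$$
where $\theta$ is the fraction of training points in the group of $e_i$. The margin is at least $-1$, which proves the first claim.

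Summing over the four groups, the training loss is
$$
\sum\theta\log(1+e^{1-M\theta})\le\sum\theta e^{1-M\theta}\le\frac4M.
$$
Since losses are nonnegative and $\epsilon_i\le1$, we also have $\widehat R_\infty\le4/M$.

Finally, color the observed coordinates $+1$ and all the others $-1$. This maximizes $\theta$ at every training point simultaneously, so it minimizes the training loss. Every unobserved basis vector has $\theta=0$, so it is misclassified and has loss $B$. These vectors have total probability at least $1-n/d\ge1-1/n$. ∎

Forbidding a training point to mix with itself does not remove the example. That change lowers its $\theta$ by at most $1/n$, so the training loss remains at most $4e^{M/n}/M$.

### B.2 Proof of Proposition 1 and Its Consequences

The loss at a basis vector is $\phi(\theta)$, where $\theta$ is the fraction of training points with its color. Color the observed coordinates $+1$ and the others $-1$. Observed vectors then have loss $\phi(1)$, and unobserved vectors have loss $\phi(0)$. This proves the bound on $\Delta_S$.

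For an arbitrary coloring, let $I$ index the training points with the less frequent color, breaking ties arbitrarily. Put $t=|I|/n\le1/2$ and $\bar\epsilon=\frac1n\sum_i\epsilon_i$. Let $c$ be the midpoint of the range of $\phi$ on $[1/2,1]$. Then
$$
\frac1n\sum_i\epsilon_i\,g^S_{h_w,Z}(z_i)=\phi(1-t)\bar\epsilon+\frac{q(t)}n\sum_{i\in I}\epsilon_i
\le c\bar\epsilon+\frac{\operatorname{osc}\phi}2|\bar\epsilon|+t|q(t)|.
$$
Take the maximum over $w$, and use $\mathbb E\bar\epsilon=0$ and $\mathbb E|\bar\epsilon|\le n^{-1/2}$. ∎

On $[0,1/2]$, the functions $q$ for the five rows of Table 1 are
$$
2(\gamma-t)_+,\qquad(\gamma-t)_+,\qquad\frac{(\gamma-t)_+^{s+1}}{\gamma\,(s+1)!},\qquad1-2t,\qquad(1-t)^S-t^S.
$$
The entries follow by bounding $t\,q(t)$.

For Theorem 2(c), use Row 1 with $\gamma=\sqrt{2r}$ and Row 3 with $\gamma=r^{1/(s+1)}/2$. The loss in Row 1 is 1-Lipschitz and takes values in $[0,1]$. The loss in Row 3 is convex and $C^s$, and its first and $s$-th derivatives are bounded by one on $[0,1]$.

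In Row 4, the gap is at least $1-o(1)$ and the complexity is at most $1/8+o(1)$. This proves that the factor in Theorem 3(c) is optimal. For $\ell(u)=1-u$, symmetry of the signs gives $\widehat{\mathfrak R}_n(\mathcal F_Z)=\widehat R_\infty$, so the factor in Theorem 4 is optimal as well.

### B.3 Proof of Theorem 3(b)

We choose $q$ to be a polynomial concentrated near the endpoints of $[0,1]$. The values of the loss are determined by its Bernstein coefficients, which we bound first. Vinayak et al. (2019) proved an estimate of the following type with a polynomial prefactor. We need a constant prefactor.

**Lemma 3.** *Let $Q$ have degree $N\le S/2$ and satisfy $|Q|\le1$ on $[0,1]$. If $Q(t)=\sum_{j=0}^Sc_j\binom Sjt^j(1-t)^{S-j}$, then $|c_j|\le3e^{2N^2/S}$ for every $j$.*

*Proof.* We have $c_0=Q(0)$ and $c_S=Q(1)$, so fix $0<j<S$. Put $\tau=j/S$ and $v=\tau(1-\tau)$. A standard estimate (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) gives
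$$
p_j:=\binom Sj\tau^j(1-\tau)^{S-j}\ge(8Sv)^{-1/2}.
$$
For $|\vartheta|<\pi$, let $\mu=1-\tau+\tau e^{i\vartheta}\neq0$ and $\zeta=\tau e^{i\vartheta}/\mu$. Then $1-\zeta=(1-\tau)/\mu$, and $\mu^SQ(\zeta)$ is a trigonometric polynomial whose $j$-th coefficient is $c_jp_j$. Hence
$$
|c_j|\,p_j\le\frac1{2\pi}\int_{-\pi}^\pi|\mu|^S|Q(\zeta)|\,d\vartheta. \tag{11}
$$

Define $b\ge0$ by $\cosh b=|\zeta|+|1-\zeta|=1/|\mu|$. Bernstein's inequality on ellipses states that $|Q(\zeta)|\le e^{Nb}\max_{[0,1]}|Q|$ at such a point (Borwein and Erdélyi, 1995). For $0\le a\le1$,
$$
\sup_b\,(ab-\log\cosh b)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)\le a^2.
$$
Taking $a=2N/S$ gives $|\mu|^{S/2}|Q(\zeta)|\le e^{2N^2/S}$.

For the remaining factor, $|\mu|^2=1-4v\sin^2(\vartheta/2)\le e^{-4v\vartheta^2/\pi^2}$. Therefore
$$
\frac1{2\pi}\int_{-\pi}^\pi|\mu|^{S/2}\,d\vartheta\le\frac{\sqrt\pi}{2\sqrt{Sv}}.
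$$
Substituting into (11) yields $|c_j|\le\sqrt{2\pi}\,e^{2N^2/S}$. ∎

*Proof of Theorem 3(b).* Put
$$
\Lambda=\log\frac e{Sr}\ge1,\qquad\kappa=\sqrt{S\min\{S,\Lambda\}},\qquad m=\max\{1,\lfloor\kappa/4\rfloor\}.
$$
Then $\Gamma_S(r)=r\kappa^2$ and $\kappa/8\le m\le\kappa$.

Let $U_{m-1}(\cos\vartheta)=\sin(m\vartheta)/\sin\vartheta$ be the Chebyshev polynomial of the second kind. Define
$$
Q(t)=\frac{x\,U_{m-1}(x)^2}{m^2},\qquad x=1-2t.
$$
We have $Q(0)=1$, $Q(1-t)=-Q(t)$ and $|Q|\le1$ on $[0,1]$. Since $(1-x^2)U_{m-1}(x)^2\le1$,
$$
t|Q(t)|\le\frac{x}{2(1+x)m^2}\le\frac1{4m^2}\qquad(0\le t\le1/2). \tag{12}
$$

Let $c_0,\dots,c_S$ be the Bernstein coefficients of $Q$ in degree $S$. If $m=1$, then $c_j=1-2j/S$. If $m\ge2$, then $\deg Q=2m-1\le\kappa/2\le S/2$, so Lemma 3 applies with $2N^2/S\le\kappa^2/(2S)\le\Lambda/2$. In both cases, $|c_j|\le3e^{\Lambda/2}$.

Set $G=rm^2/10$. Then $G\le rS\Lambda/10=\Lambda e^{1-\Lambda}/10$, and
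$$
G|c_j|\le\frac{3e}{10}\,\Lambda e^{-\Lambda/2}\le\frac35.
$$
We may therefore define a loss with values in $[0,1]$ by setting $\ell(j/S)=(1+Gc_j)/2$ and interpolating linearly. For this loss, $\phi=(1+GQ)/2$ and $q=GQ$.

Apply Proposition 1 to the class (3). Using (12) and $n\ge\max\{2,r^{-2}\}$, we obtain
$$
\widehat R_S\le\frac r{40}+\frac1{2\sqrt n}\le r,\qquad
\Delta_S\ge\frac G2\ge\frac{r\kappa^2}{1280}=\frac{\Gamma_S(r)}{1280}.
$$
This completes the proof. ∎
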